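# Superposition Coding is Within a Logarithmic Factor of Optimal for Covert Communication over Discrete Memoryless Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages to $N$ receivers over a discrete memoryless broadcast channel while hiding the transmission from a warden. We work in the square-root regime: the no-input symbol is not redundant, all output distributions are absolutely continuous with respect to those of the no-input symbol, and the shared secret key is unlimited. We show that an explicit single-letter superposition region is within a factor $O(\log(N|\mathcal X|))$ of the covert capacity region of every such channel with input alphabet $\mathcal X$. No ordering of the receivers is assumed, and the implied constant is universal. The worst-case factor for this region is $\Theta(\min\{N,\log(N|\mathcal X|)\})$. In particular, with binary inputs the total covert throughput is at most $O(\log N)$ times that of time-division, and some channels with ternary outputs attain this order. Without the covertness constraint, the gain for binary inputs is bounded. The converse assigns to each receiver a set of transmitted pulses that it has effectively located, and charges each located pulse to one receiver chosen through a random ordering.

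## I. Introduction

In covert communication, a warden must be unable to tell whether the transmitter is active or is sending a "no-input" symbol $0$. Typically only $\Theta(\sqrt n)$ of $n$ channel inputs can then be nonzero, and only $\Theta(\sqrt n)$ bits can be conveyed [1]. We call the nonzero inputs *pulses*. For a single receiver, the optimal constant was found by Bloch [2] and by Wang, Wornell and Zheng [3].

Tan and Lee [4] asked what covertness does to a broadcast channel (BC). They proved that time-division is optimal for a class of two-receiver BCs, and for binary symmetric and Gaussian BCs with any number of receivers. They left open what happens outside this class and what happens for general BCs with more than two receivers.

We answer both questions up to a logarithmic factor, for finite alphabets, an unlimited key, and the standard assumptions in Condition 1 below. We do not determine the exact region.

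### A. Related Work

Steinberg and Wigger [5] found the covert capacity region of two-receiver degraded BCs and showed that superposition coding [6] can beat time-division. They also evaluated Marton's inner bound under the covertness constraint [7]. For ordinary BCs, Marton's bound is now known not to be tight [8]. Conditions for the optimality of time-division appear in [9] for wide-band BCs and in [10] for ordinary BCs. Tse and Yates [11] used layered channels to approximate the capacity region of two-receiver fading BCs. To our knowledge, the only approximation factor previously available for arbitrary covert BCs is the factor $N$ given by time-division.

Two of our tools adapt existing ideas. The overlap computation in Lemma 3 comes from the study of planted sets and the spread lemma [12]–[15]. Lemma 2 extends the comparison of a channel with an erasure channel through the Hellinger distance [16], [17] to symbols of unequal cost. The coding argument in Lemma 5 is the usual one for superposition codes with rate splitting.

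### B. Main Contribution

Our main result, Theorem 2, is a converse that holds for every BC satisfying Condition 1. It matches a single-letter inner bound up to a factor $O(\log(N|\mathcal X|))$, regardless of the transition probabilities and output alphabets.

Theorem 3 shows that the dependence on $N$ is real. With on-off keying, the total covert throughput can be of order $\log N$ times the covert capacity of the best receiver. Without covertness, the corresponding ratio is bounded by a constant. Thus covertness, which makes time-division optimal on the channels of [4], can make it arbitrarily poor on other channels, even for the sum throughput.

### C. Intuition Behind the Main Result

Suppose that a pulse makes a receiver click with probability $1/\rho$, where $\rho$ is large, and that a click has log-likelihood ratio $\rho$. This receiver gains about one nat per pulse. Now let the encoder choose pulse positions by repeatedly thinning a set of candidates. The receiver can decode a layer with far fewer than $\mathrm e^{\rho}$ candidates per pulse, and the later thinning hardly disturbs it. One pulse can therefore serve many receivers with widely separated scales $\rho$, provided that each also decodes the coarser layers.

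Give each receiver two scales, and order the receivers oppositely on the two. A pulse can then serve all receivers on either side of a chosen index. This allows us to multicast to intervals of receivers. Each of the roughly $\log_2N$ dyadic ranges of interval lengths contributes a constant total throughput.

For the converse, a common genie supplies all weak observations. What remains for each receiver is essentially a set of pulses that it has located. A submodularity argument shows that only the first receiver to locate a pulse has to pay for it. In a random order, the receiver that is $r$-th best at locating a given pulse comes first with probability at most $1/r$. The resulting harmonic sum gives $\log N$.

### D. Paper Outline

Section II formulates the problem and Section III states the results. Sections IV and V contain the proofs, and Section VI concludes. Three lemmas are proved in the appendices.

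### E. Notation

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $g(w)=w\log w-w+1$. For finite measures, $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. This quantity is subadditive in the pair $(P,Q)$ and is at most $\|P-Q\|_1$. For probability distributions it is also at most $D(P\|Q)$.

An output $V$ is *less noisy* than $Y$ if $I(U;Y)\le I(U;V)$ for all Markov chains $U-X-(Y,V)$. By conditioning, this relation persists when both outputs are accompanied by the same conditionally independent observation. Replacing one coordinate at a time then extends it to $n$ channel uses.

## II. Problem Formulation

A BC with a warden is a transition matrix $P_{Y_1\cdots Y_NZ|X}$ on finite alphabets, with $\mathcal X=\{0,1,\dots,K\}$. Write
$$W_{j,x}=P_{Y_j|X}(\cdot|x),\qquad Q_x=P_{Z|X}(\cdot|x),\qquad D_{j,x}=D(W_{j,x}\|W_{j,0}).$$
As in [4], [5], we assume the following throughout.

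**Condition 1.** $Q_0\notin\operatorname{conv}\{Q_1,\dots,Q_K\}$, and $Q_x\ll Q_0$ and $W_{j,x}\ll W_{j,0}$ for all $j$ and $x$.

Outputs that have probability zero under input $0$ are discarded.

**Definition 1.** An $(n,\varepsilon,\delta)$-code has independent uniform messages $M_j\in\mathcal M_j$ for $j\in[N]$, and an independent uniform key of arbitrary finite size. The encoder maps the messages and the key to $X^n$. Receiver $j$ estimates $M_j$ from $Y_j^n$ and the key. The probability that some receiver errs is at most $\varepsilon$, and $D(P_{Z^n}\|Q_0^{\times n})\le\delta$.

**Definition 2.** The covert capacity region $\mathcal L_\delta$ is the closure of the set of $(L_1,\dots,L_N)\in\mathbb R_+^N$ for which there are $(n,\varepsilon_n,\delta)$-codes with $\varepsilon_n\to0$ and
$$\liminf_{n\to\infty}\frac{\log|\mathcal M_j|}{\sqrt{n\delta}}\ge L_j,\qquad j\in[N].$$
The covert sum capacity $L_{\rm sum}$ is the maximum of $\sum_jL_j$ over $\mathcal L_\delta$.

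The warden enters the results only through the set of admissible pulse intensities
$$\mathcal B=\{\mu\in\mathbb R_+^K:\chi(\mu)\le2\},\qquad \chi(\mu)=\sum_z\frac{\big(\sum_{x=1}^K\mu_x(Q_x(z)-Q_0(z))\big)^2}{Q_0(z)}.$$
This set is convex, and it is compact by Condition 1.

**Theorem 1** ([2], [3]). The covert capacity of receiver $j$ alone is $L_j^*=\max_{\mu\in\mathcal B}\sum_x\mu_xD_{j,x}$.

Time-division achieves the simplex spanned by the single-receiver points [4]. Its sum throughput is $\max_jL_j^*$.

## III. Main Results

### A. The Superposition Region

For $x\ne0$, let $X$ equal $x$ with probability $\mathrm e^{-t}$ and $0$ otherwise. The information per pulse at *depth* $t\ge0$ is
$$a_{j,x}(t)=\mathrm e^tI(X;Y_j)=D_{j,x}-\mathrm e^tD\big((1-\mathrm e^{-t})W_{j,0}+\mathrm e^{-t}W_{j,x}\,\big\|\,W_{j,0}\big).\tag{1}$$
It is nondecreasing, with $a_{j,x}(0)=0$ and $a_{j,x}(\infty)=D_{j,x}$.

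A *chain* consists of distinct receivers $j_1,\dots,j_m$ and depths $\infty=t_0>t_1\ge\dots\ge t_m\ge0$. With symbol $x$, it supports every $r\in\mathbb R_+^N$ that vanishes off the chain and satisfies
$$r_{j_l}+\dots+r_{j_{l'}}\le a_{j_{l'},x}(t_{l-1})-a_{j_{l'},x}(t_{l'}),\qquad 1\le l\le l'\le m.\tag{2}$$
Let $\mathcal S_x$ be the closed convex hull of all such vectors, and define
$$\mathcal S=\bigcup_{\mu\in\mathcal B}\ \sum_{x=1}^K\mu_x\mathcal S_x.$$
This set is compact, convex, and closed under decreasing coordinates within $\mathbb R_+^N$. It contains the time-division region.

### B. Superposition Coding is Within a Logarithmic Factor

**Theorem 2.** For every BC with a warden satisfying Condition 1 and every $\delta>0$,
$$\mathcal S\ \subseteq\ \mathcal L_\delta\ \subseteq\ 10^4\log(8NK)\,\mathcal S.$$

### C. The Logarithm is Necessary

**Theorem 3.** Fix $N\ge2$ and a binary-input warden with $Q_1\ll Q_0$ and $Q_1\ne Q_0$. There are $N$ receivers with ternary outputs and positive covert capacities such that Condition 1 holds and
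$$L_{\rm sum}\ \ge\ \tfrac14\log_2(N/2)\,\max_jL_j^*.$$

**Corollary 1.** Consider binary-input BCs with $N\ge2$ receivers that satisfy Condition 1 and $\max_jL_j^*>0$. The supremum of $L_{\rm sum}/\max_jL_j^*$ over these BCs is $\Theta(\log N)$.

**Corollary 2.** Let $\kappa(N,K)$ be the smallest number such that $\mathcal L_\delta\subseteq\kappa(N,K)\,\mathcal S$ for all BCs with $N$ receivers and $K$ nonzero inputs that satisfy Condition 1. Then, with universal implied constants,
$$\kappa(N,K)=\Theta\big(\min\{N,\log(2NK)\}\big).$$

### D. Remarks on the Main Theorems

1. *The growth in $N$ is caused by covertness.* Let $C_j>0$ be the ordinary capacity of receiver $j$. The triangle inequality through the capacity-achieving output distribution gives $h^2(W_{j,x},W_{j,0})\le4C_j$. By Lemma 2 below, the erasure channel with success probability $\min\{1,144C_j\}$ is less noisy than receiver $j$. Time-division is optimal for erasure BCs [18]. Hence all ordinary achievable rates satisfy $\sum_jR_j/C_j\le144\log|\mathcal X|$, whatever $N$ is.

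2. *Time-division cannot replace $\mathcal S$ in Theorem 2.* Even for binary inputs, $\sum_jL_j/L_j^*$ can be arbitrarily close to $N$ on $\mathcal S$. See Section V-B.

3. *The results concern orders of growth.* The constant $10^4$ is not optimized, so the factor in Theorem 2 improves on $N$ only for large $N$. The channels in Theorem 3 have very large likelihood ratios.

## IV. Proof of Theorem 2

### A. Preliminaries for the Proof of Theorem 2

Define the log-likelihood ratio and its tail by
$$\imath_{j,x}(y)=\log\frac{W_{j,x}(y)}{W_{j,0}(y)},\qquad F_{j,x}(t)=W_{j,x}(\{y:\imath_{j,x}(y)>t\}).$$
The next two lemmas are proved in Appendices A and B.

**Lemma 1.** For $t\ge2$ and $0<\epsilon<1$,
$$F_{j,x}(t)\le2D_{j,x}/t,\qquad F_{j,x}(t)\le5a_{j,x}'(t),\tag{3}$$
$$D_{j,x}-D\big((1-\epsilon)W_{j,x}+\epsilon W_{j,0}\,\|\,W_{j,0}\big)\le\epsilon\log(\mathrm e/\epsilon)\,D_{j,x}.\tag{4}$$

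**Lemma 2.** Let $\hat W$ be a channel on $\mathcal X$. Suppose that $e_0=0$ and $e_x\ge36h^2(\hat W_x,\hat W_0)$ for all $x$. If $\theta$ is uniform on $(0,1)$ and independent of everything else, then the output $(\theta,X\mathbb 1\{e_X>\theta\})$ is less noisy than the output of $\hat W$.

The central lemma concerns a random set hidden among decoys. Let $\Omega$ be a finite set whose points have *levels* $\ell_p\ge0$, and write $\ell(T)=\sum_{p\in T}\ell_p$. Let $M$ be finite-valued and jointly distributed with a random set $A\subseteq\Omega$. An independent decoy set $\Delta$ contains each $p$ independently with probability $\mathrm e^{-\ell_p}$. Put
$$Y=A\cup\Delta,\qquad P=\{p\in A:\ell_p>0\}.$$

**Lemma 3.** There is a set $T\subseteq P$, determined by $(M,A)$, the law of $(M,A)$, and the levels, with the following properties.

(a) If $p\in T$, then $p$ remains in $T$ when $\ell_p$ is increased.

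(b) For every finite-valued $M'$ and random set $S\subseteq A$ jointly distributed with $(M,A)$,
$$I(M;Y)\le\mathbb E\,\ell(T\setminus S)+H(M)+H(M',S)-H(M,M',S\cup T)+3\,\mathbb E|P|.$$

*Proof.* For each value $m$ of $M$, define a probability distribution on subsets of $\Omega$ by
$$q_m(B)=\mathbb E\big[2^{-|P|}\mathbb 1\{B\subseteq P\}\,\big|\,M=m\big].$$
Let $T$ maximize $\ell(B)+\log q_M(B)$ over $B\subseteq P$, with ties broken in a fixed order. Increasing a positive level $\ell_p$ changes neither $P$ nor $q_M$, and raises the objective equally for all sets containing $p$. This proves (a).

For (b), first condition on $M=m$, and let $(A',P')$ be an independent copy of $(A,P)$. The likelihood ratio of $Y$ with respect to the law $P_\Delta$ of $\Delta$ is
$$\phi(y)=\mathbb E\big[\mathrm e^{\ell(A')}\mathbb 1\{A'\subseteq y\}\big].$$
Define $\tilde\phi$ by inserting the factor $2^{-|P'|}$ in this expectation. Then $\tilde\phi(Y)/\phi(Y)=\mathbb E[2^{-|P|}\mid Y]$, so Jensen's inequality gives
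$$\mathbb E\log\phi(Y)\le\mathbb E\log\tilde\phi(Y)+\mathbb E|P|\log2.$$
Averaging over the decoys gives
$$\mathbb E[\tilde\phi(Y)\mid A]=\mathbb E\big[2^{-|P'|}\mathrm e^{\ell(P'\cap P)}\,\big|\,A\big]\le\sum_{B\subseteq P}\mathrm e^{\ell(B)}q_m(B)\le2^{|P|}\mathrm e^{\ell(T)}q_m(T).$$
Apply Jensen's inequality again, average over $m$, and use $\mathbb E\log q_M(T)\le-H(T|M)$. This yields
$$D(P_{Y|M}\|P_\Delta|P_M)\le\mathbb E\,\ell(T)-H(T|M)+2\,\mathbb E|P|\log2.\tag{5}$$

Now put $B=T\cap S$. Given $B=b$, the output contains $b$ with certainty, whereas $\Delta$ contains $b$ with probability $\mathrm e^{-\ell(b)}$. Hence
$$D(P_Y\|P_\Delta)=D(P_{Y|B}\|P_\Delta|P_B)-I(B;Y)\ge\mathbb E\,\ell(B)-H(B).\tag{6}$$
The set $B$ is contained both in $T$ and in $\{p\in S:\ell_p>0\}$, and these are subsets of $P$. Thus $H(B|T)$ and $H(B|S)$ are at most $\mathbb E|P|\log2$. Submodularity of entropy, applied to $(M,T,B)$ and $(M',S,B)$, now gives
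$$H(B)\le H(M,T)+H(M',S)-H(M,M',S\cup T)+2\,\mathbb E|P|\log2.\tag{7}$$
Subtract (6) from (5), insert (7), and use $4\log2<3$. ∎

### B. Converse Proof of Theorem 2

Put $\tau=8NK$, $\Lambda=\log\tau>2$, and $V_x(\lambda)=\max_{r\in\mathcal S_x}\lambda\cdot r$. We prove the following non-asymptotic bound.

**Proposition 1.** Let $M_1,\dots,M_N$ be independent and finite-valued, and let $X^n$ be a function of them. Let $k_x$ be the expected number of occurrences of $x$ in $X^n$. For all positive weights $\lambda_j$,
$$\sum_j\lambda_jI(M_j;Y_j^n)\le10^4\Lambda\sum_{x=1}^Kk_xV_x(\lambda).\tag{8}$$

#### 1) Covertness Constraint

We first deduce the converse from (8). Apply (8) for each value of the key and average. By Fano's inequality, the left side is then at least $\sum_j\lambda_j\big((1-\varepsilon_n)\log|\mathcal M_j|-\log2\big)$.

The warden's average output distribution is $\bar Q=Q_0+\sum_x(k_x/n)(Q_x-Q_0)$. As in [3], the chain rule and convexity give $D(\bar Q\|Q_0)\le\delta/n$. A second-order expansion then shows that $\chi(k/\sqrt{n\delta})\le2+o(1)$. Therefore every $L\in\mathcal L_\delta$ satisfies
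$$\lambda\cdot L\le10^4\Lambda\max_{\mu\in\mathcal B}\sum_x\mu_xV_x(\lambda)=10^4\Lambda\max_{r\in\mathcal S}\lambda\cdot r.$$
Since $\mathcal S$ is compact, convex and closed under decreasing coordinates, this is the outer bound. The rest of this subsection proves Proposition 1.

#### 2) Common and Private Genies

Scale the weights and round them up to powers of two. This costs a factor of at most 2, so it suffices to prove (8) with the constant $5000$ when every weight has the form $2^{-c}$ for an integer $c\ge0$. Let $\mathcal N_c$ be the possibly empty class of receivers of weight $2^{-c}$. Put
$$d_x=\max_j\lambda_jD_{j,x}.$$
Then $d_0=0$, and chains of length one show that $d_x\le V_x(\lambda)$ for $x\ne0$.

A *test for $x$ at level $\ell$* passes surely if $X=x$, and otherwise passes with probability $\mathrm e^{-\ell}$. Requiring several independent tests to pass adds their levels. A level can be lowered by randomly turning failures into passes. A *sieve* runs one test for each nonzero symbol, independently. Its levels are functions of independent random *labels*, which it reveals along with the results.

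The common genie for class $c$ is $C_c=(G_c,\Sigma_c)$. Its two parts are conditionally independent given $X$.

* Let $\tilde X=X$ with probability $1-\zeta$, where $\zeta=\tau^{-3}/2$, and otherwise let $\tilde X$ be uniform on $\mathcal X$. With $\theta$ uniform on $(0,1)$, set
$$G_c=\big(\theta,\ \tilde X\,\mathbb 1\{1008\cdot2^cd_{\tilde X}>\theta\}\big).$$
All classes use the same $\theta$ and $\tilde X$.

* $\Sigma_c$ consists of the first $2^c$ members of a sequence of independent sieves. In each, the test for $x$ has a label $u$ that is exponential with rate 1, and its level is
$$8d_x+\min\{2\tau,8d_x/u\}\,\mathbb 1\{u\le8d_x\}.$$

Thus $C_c$ is a function of $C_{c+1}$. We claim that
$$I(X^n;C_0^n)\le4051\Lambda\sum_xk_xd_x,\tag{9}$$
and that, for every input distribution,
$$I(X^n;C_{c+1}^n)\le2I(X^n;C_c^n).\tag{10}$$

For (9), bound the mutual information by the divergence from the output law of the all-zero input. Given $\theta$, the inputs $x$ and $0$ induce the same law of $G_0$ unless $\theta<1008d_x$. In that case the divergence is at most $\log((K+1)/\zeta)\le4\Lambda$. The divergence of $\Sigma_0$ equals the mean level of its test for $x$, which is at most $8d_x(2+\log2\tau)\le19\Lambda d_x$.

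For (10), note that
$$I(X;G_c)=2^c\int_0^{2^{-c}}I\big(X;\tilde X\mathbb 1\{1008d_{\tilde X}>v\}\big)\,\mathrm dv,$$
so $I(X;G_{c+1})\le2I(X;G_c)$. Conditional independence gives $I(X;\Sigma_{c+1}|G_{c+1})\le2I(X;\Sigma_c|G_c)$. This proves (10) for $n=1$. For general $n$, let $O_i$ consist of $C_c$ at the times before $i$ and $C_{c+1}$ at the times after $i$. Telescoping gives
$$\begin{aligned}I(X^n;C_{c+1}^n)-I(X^n;C_c^n)&=\sum_i\big[I(X_i;C_{c+1,i}|O_i)-I(X_i;C_{c,i}|O_i)\big]\\&\le\sum_iI(X_i;C_{c,i}|O_i)\le\sum_iI(X_i;C_{c,i}|C_c^{i-1})=I(X^n;C_c^n).\end{aligned}$$

Receiver $j\in\mathcal N_c$ also gets a private sieve $\tilde Y_j$, conditionally independent of the common genies. Its labels are exponential with rate $2^c$. At label $u$, its test for $x$ has level
$$\ell_{j,x}(u)=2\sup\{t\ge\tau:2\lambda_jF_{j,x}(t)>u\},$$
where $\sup\emptyset=0$. This function is bounded and nonincreasing. Since $F_{j,x}$ is right-continuous, for $t\ge0$ we have
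$$\ell_{j,x}(u)>2t\iff u<2\lambda_jF_{j,x}(\max\{t,\tau\}).\tag{11}$$

#### 3) Replacing Each Receiver by Its Genies

**Lemma 4.** For $j\in\mathcal N_c$,
$$I(M_j;Y_j^n)\le I(M_j;C_c^n,\tilde Y_j^n)+\frac\Lambda N\sum_xk_xD_{j,x}.$$

*Proof.* Drop the index $j$, and put $s=2^c$ and $\epsilon=1/(2N)$. Note that $D_x\le sd_x$.

*Step 1: Smoothing.* Let $Y'$ equal $Y$ with probability $1-\epsilon$, and otherwise be a fresh sample from $W_0$. Its law given $x$ is $W_x'=(1-\epsilon)W_x+\epsilon W_0$. Comparing with the conditional law of $Y^n$ given $Y'^n$ under the all-zero input, we get
$$I(M;Y^n)-I(M;Y'^n)\le I(X^n;Y^n|Y'^n)\le\sum_xk_x\big[D_x-D(W_x'\|W_0)\big].$$
By (4), this is at most $(\Lambda/N)\sum_xk_xD_x$. It remains to show that $(C_c,\tilde Y)$ is less noisy than $Y'$.

*Step 2: Available levels.* Combine the tests for $x$ in $\Sigma_c$ and $\tilde Y$ into one test, of level $\ell^*_x$. We claim that
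$$\Pr(\ell_x^*>2t)\ge F_x(t)\qquad\text{for }t\ge\Lambda.\tag{12}$$
If $F_x(t)>1/2$, then (3) gives $2t<8sd_x\le\ell_x^*$. Otherwise $1-\mathrm e^{-2F_x(t)}\ge F_x(t)$, and there are two cases. For $t\ge\tau$, (11) shows that the private level exceeds $2t$ with probability $1-\mathrm e^{-2F_x(t)}$. For $t<\tau$, it suffices that one of the $s$ common labels be below $4d_x/t$. By (3), this has probability $1-\mathrm e^{-4sd_x/t}\ge1-\mathrm e^{-2F_x(t)}$.

*Step 3: Outputs with large likelihood ratios.* Let $\mathcal Y_x^+=\{y:\imath_x(y)>\Lambda\}$. By (3), $W_x(\mathcal Y_x^+)\le D_x$.

Fix numbers $\beta_x\in[0,1]$. By (12) and a quantile coupling, we can use $\ell_x^*$ to draw $\sigma_x\in\mathcal Y_x^+\cup\{\perp\}$ so that $\Pr(\sigma_x=y)=\beta_xW_x(y)$ for $y\in\mathcal Y_x^+$, and $2\imath_x(\sigma_x)\le\ell_x^*$ whenever $\sigma_x\ne\perp$. When $\sigma_x\ne\perp$, lower the level to $2\imath_x(\sigma_x)$, and say that $x$ *fires* if the test passes. If some symbol fires, output $\sigma_x$ for the smallest such $x$.

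When $X\ne x$, symbol $x$ fires with $\sigma_x=y$ with probability at most $W_x(y)\mathrm e^{-2\imath_x(y)}\le W_0(y)/\tau$. Let $\pi_x$ be the probability that no smaller symbol fires when $X=x$. It depends only on $\beta_1,\dots,\beta_{x-1}$, and $\pi_x\ge1-K/\tau\ge1-\epsilon$. We may therefore choose $\beta_x=(1-\epsilon)/\pi_x$ recursively.

Under input $x$, the outputs produced so far have the sub-probability law
$$(1-\epsilon)W_x\mathbb 1_{\mathcal Y_x^+}+E_x,\qquad 0\le E_x\le KW_0/\tau=\epsilon W_0/4.$$
Here $E_x$ is the contribution of the other symbols, and $\mathcal Y_0^+=\emptyset$. Couple the inputs $x$ and $0$ by using the same randomness. Any other symbol selected under input $x$ is also selected under input $0$, and the two runs agree unless $\sigma_x\ne\perp$. Hence $E_x\le E_0$ and $\|E_x-E_0\|_1\le D_x$.

*Step 4: The remainder.* The part of $W_x'$ that has not been produced is
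$$R_x=(1-\epsilon)W_x\mathbb 1_{\mathcal Y\setminus\mathcal Y_x^+}+(\epsilon W_0-E_x).$$
It satisfies $W_0/\tau\le R_x\le\tau W_0$. Let $\bar W_x$ be its normalization, and let $\bar Y$ be a conditionally independent output of the channel $\bar W$. Outputting $\bar Y$ when no symbol fires reproduces $W'$ exactly. So $Y'$ is a degraded version of $(\Sigma_c,\tilde Y,\bar Y)$, and it suffices to show that $G_c$ is less noisy than $\bar Y$.

By subadditivity,
$$h^2(R_x,R_0)\le h^2(W_x,W_0)+W_0(\mathcal Y_x^+)+\|E_x-E_0\|_1\le3D_x.$$
The mass of $R_0$ is at least $7/8$. The inequality $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|w\|$, applied to $v=\sqrt{R_x}$ and $w=\sqrt{R_0}$, gives $h^2(\bar W_x,\bar W_0)\le\frac{96}7D_x$.

Let $\bar W_{\rm av}$ be the uniform average of the $\bar W_x$ over $\mathcal X$. Since $W_0/\tau\le\bar W_x\le\tau^2W_0$, we have $\zeta\bar W_{\rm av}\le\bar W_x/2$ for every $x$. Therefore
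$$\hat W_x=\frac{\bar W_x-\zeta\bar W_{\rm av}}{1-\zeta}$$
is a channel. Writing $\sqrt p-\sqrt q=(p-q)/(\sqrt p+\sqrt q)$ shows that
$$h^2(\hat W_x,\hat W_0)\le\frac2{1-\zeta}h^2(\bar W_x,\bar W_0)\le28sd_x.$$
Passing $\tilde X$ through $\hat W$ gives the channel $\bar W$. Since $36\cdot28=1008$, Lemma 2 with input $\tilde X$ completes the proof. ∎

#### 4) Upper Bound on the Weighted Sum

Let $\Omega=[n]\times[K]$, and let $A=\{(i,X_i):X_i\ne0\}$ be the set of pulses. Given the labels, the set of passed tests in $\tilde Y_j^n$ has the form $A\cup\Delta$ of Lemma 3.

We couple the private labels of all receivers. Take independent arrays $u^{(1)},u^{(2)},\dots\in\mathbb R_+^\Omega$ of independent rate-1 exponential variables, and denote the whole collection by $\mathbf u$. At the point $p$, every receiver in $\mathcal N_c$ uses the label $\min_{r\le2^c}u_p^{(r)}$.

Let $\mathbf M_c$ denote the messages of classes $0,\dots,c$, and put $\Xi_c=(C_c^n,\mathbf M_{c-1},\mathbf u)$. For $j\in\mathcal N_c$, apply Lemma 3 to $(M_j,A)$ conditionally on $\Xi_c$. Call the resulting sets $T_j\subseteq P_j$ and the levels $\ell_j$. The conditional law of $(M_j,A)$ does not depend on $\mathbf u$, so $T_j$ depends on $\mathbf u$ only through these levels.

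Define sets $S_c\subseteq A$ recursively by $S_{-1}=S'_{-1}=\emptyset$ and
$$S_c=S_{c-1}\cup S_{c-1}'\cup\bigcup_{j\in\mathcal N_c}T_j.\tag{13}$$
For $c\ge1$, the set $S_{c-1}$ is a function of the messages, the common genies and the first $2^{c-1}$ arrays. The set $S_{c-1}'$ is the same function evaluated with the next $2^{c-1}$ arrays. This doubling compensates for the halving of the weights.

Order the receivers by class, and arbitrarily within each class. For $j\in\mathcal N_c$, let $S_j^-$ be the union of $S_{c-1}\cup S_{c-1}'$ with the sets $T_{j'}$ of the earlier members of $\mathcal N_c$. Define the *charge* of receiver $j$ as
$$\omega_j=\mathbb E\,\ell_j(T_j\setminus S_j^-).$$

Apply Lemma 3(b) with $S=S_j^-$, taking $M'$ to be the messages of the earlier members of $\mathcal N_c$. Add $I(M_j;\Xi_c)$ to both sides and sum over the class. The entropies telescope, and independence of the messages gives
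$$\begin{aligned}\sum_{j\in\mathcal N_c}I(M_j;C_c^n,\tilde Y_j^n)\le{}&\sum_{j\in\mathcal N_c}\big(\omega_j+3\mathbb E|P_j|\big)+I(\mathbf M_c;C_c^n|\mathbf M_{c-1})\\&+H(S_{c-1}\cup S_{c-1}'|\Xi_c)-H(S_c|\Xi_c,\mathbf M_c).\end{aligned}\tag{14}$$

Define the nonnegative potential
$$\Psi_c=I(X^n;C_c^n|\mathbf M_c)+H(S_c|C_c^n,\mathbf M_c,\mathbf u).$$
We have $I(\mathbf M_c;C_c^n|\mathbf M_{c-1})=I(X^n;C_c^n|\mathbf M_{c-1})-I(X^n;C_c^n|\mathbf M_c)$. For $c\ge1$, subadditivity of entropy gives
$$H(S_{c-1}\cup S_{c-1}'|\Xi_c)\le2H(S_{c-1}|C_{c-1}^n,\mathbf M_{c-1},\mathbf u).$$
Together with (10), this bounds the last three terms of (14) by $2\Psi_{c-1}-\Psi_c$. For $c=0$ they equal $I(X^n;C_0^n)-\Psi_0$. Multiplying (14) by $2^{-c}$ and summing over $c$, we obtain
$$\sum_j\lambda_jI(M_j;C_{c(j)}^n,\tilde Y_j^n)\le I(X^n;C_0^n)+\sum_j\lambda_j\big(\omega_j+3\mathbb E|P_j|\big),\tag{15}$$
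where $c(j)$ is the class of $j$.

By (11) and (3), $\mathbb E|P_j|\le\sum_x2k_xF_{j,x}(\tau)\le(4/\tau)\sum_xk_xD_{j,x}$. Combining this with (9), (15) and Lemma 4 yields
$$\sum_j\lambda_jI(M_j;Y_j^n)\le4053\Lambda\sum_xk_xd_x+\sum_j\lambda_j\omega_j.\tag{16}$$

#### 5) Summing the Charges in a Random Order

Fix a point $p=(i,x)$. Condition on the messages, the common genies and all labels at the other points, and suppose that $p\in A$. By Lemma 3(a), each receiver $j$ has a finite threshold $\theta_j\ge0$ such that $p\in T_j$ when its label at $p$ is below $\theta_j$, and $p\notin T_j$ when that label is above $\theta_j$. These thresholds do not depend on the order within the classes.

Let $j\in\mathcal N_c$. View the first $2^c$ arrays as the leaves of a complete binary tree. By (13), $T_j$ and $S_j^-$ are invariant under automorphisms of this tree, which act transitively on the leaves. Multiplying the contribution of $p$ to $\omega_j$ by $\lambda_j=2^{-c}$ is therefore the same as restricting it to the event that $u_p^{(1)}$ is the smallest of the $2^c$ labels at $p$.

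On this event, receiver $j$ and all earlier receivers use the label $v=u_p^{(1)}$ at $p$. The set $S_j^-$ contains $T_{j'}$ for every earlier receiver $j'$, including those in earlier classes. Since the density of $v$ is at most 1, the contribution of $p$ to $\lambda_j\omega_j$ is at most
$$\int_0^{\theta_j}\ell_{j,x}(v)\,\mathbb 1\{\theta_{j'}\le v\text{ for all }j'\text{ before }j\}\,\mathrm dv.\tag{17}$$

Let $v_c$ be the largest threshold in classes $0,\dots,c$, taken to be $0$ if there is none. The integral (17) is confined to $(v_{c-1},v_c)$.

Now order each class uniformly at random. Rank its members by decreasing threshold. If $j$ has rank $r$ and $v<\theta_j$, then the indicator in (17) requires $j$ to come first among at least $r$ receivers. This has probability at most $1/r$. Since $\sum_{r\le N}1/r\le\Lambda$, the charges averaged over the order satisfy
$$\sum_j\lambda_j\omega_j\le\Lambda\sum_xk_x\Gamma_x,\qquad\Gamma_x=\sup\sum_{l=1}^m\int_{J_l}\ell_{j_l,x}(v)\,\mathrm dv.\tag{18}$$
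The supremum is over receivers $j_1,\dots,j_m$ from strictly increasing classes and disjoint intervals $J_1,\dots,J_m\subseteq(0,\infty)$ arranged from left to right.

#### 6) Completing the Converse Proof

It remains to show that $\Gamma_x\le48V_x(\lambda)$. Fix receivers and intervals as in (18). Let $f$ equal $\ell_{j_l,x}$ on $J_l$ and zero elsewhere.

For $t\ge0$, let $l(t)$ be the largest $l$ such that $f>2t$ somewhere on $J_l$, and let $l(t)=1$ if there is none. This function is nonincreasing and eventually equal to 1. So there are depths $\infty=t_0>t_1\ge\dots\ge t_m=\tau$ with $l(t)=l$ on $(t_l,t_{l-1})$.

Each level function is nonincreasing, so $\{f>2t\}\subseteq\{\ell_{j_{l(t)},x}>2t\}$. Put $\alpha_l=a_{j_l,x}(t_{l-1})-a_{j_l,x}(t_l)$. Using (11) and both bounds in (3),
$$\int f=2\int_0^\infty|\{f>2t\}|\,\mathrm dt\le8d_x+4\sum_l\lambda_{j_l}\int_{t_l}^{t_{l-1}}F_{j_l,x}(t)\,\mathrm dt\le8d_x+20\sum_l\lambda_{j_l}\alpha_l.\tag{19}$$

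Let $\bar\alpha_l=\max_{l'\le l}\alpha_{l'}$ with $\bar\alpha_0=0$, and set $r_{j_l}=\bar\alpha_l-\bar\alpha_{l-1}$. Keep only the receivers with $r_{j_l}>0$, together with their depths $t_l$. For each of them, $r_{j_1}+\dots+r_{j_l}=\alpha_l$. Since $a_{j_l,x}$ is nondecreasing, the retained chain satisfies (2), so $r\in\mathcal S_x$.

The weights at least halve at each step. With $\lambda_{j_{m+1}}=0$, summation by parts gives
$$V_x(\lambda)\ge\sum_l(\lambda_{j_l}-\lambda_{j_{l+1}})\bar\alpha_l\ge\frac12\sum_l\lambda_{j_l}\alpha_l.$$
By (19), $\Gamma_x\le8d_x+40V_x(\lambda)\le48V_x(\lambda)$. Inserting this into (18) and (16) proves (8) with the constant $4101<5000$ for the rounded weights. This establishes Proposition 1. ∎

### C. Achievability Proof of Theorem 2

We state a coding lemma that will also give Theorem 3. Let $\mathcal J$ be a finite set of independent submessages, with throughputs $L_I>0$ for $I\in\mathcal J$. A *pattern* $e$ consists of a symbol $x_e\ne0$, an intensity $\mu_e>0$, and *layers* specified by
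$$\emptyset=\mathcal J_{e,0}\subseteq\mathcal J_{e,1}\subseteq\dots\subseteq\mathcal J_{e,m_e}\subseteq\mathcal J,\qquad\infty=t_{e,0}>t_{e,1}\ge\dots\ge t_{e,m_e}\ge0.$$
For $\mathcal D\subseteq\mathcal J$, let $t_e(\mathcal D)$ be the depth of the last layer with $\mathcal J_{e,l}\subseteq\mathcal D$.

**Lemma 5.** Take finitely many patterns with $\big(\sum_{e:x_e=x}\mu_e\big)_{x\in[K]}\in\mathcal B$, and sets $\mathcal D_j\subseteq\mathcal J$. Suppose that, for every $j$ and every nonempty $\mathcal E\subseteq\mathcal D_j$,
$$\sum_{I\in\mathcal E}L_I\le\sum_e\mu_e\Big[a_{j,x_e}\big(t_e(\mathcal D_j\setminus\mathcal E)\big)-a_{j,x_e}\big(t_e(\mathcal D_j)\big)\Big].\tag{20}$$
Then there are $\delta$-covert codes, with throughputs arbitrarily close to $(L_I)$, in which each receiver $j$ decodes all of $\mathcal D_j$ with vanishing error probability.

The proof is in Appendix C.

Up to closure, a point of $\mathcal S$ is a finite sum $\sum_e\mu_er^e$, where $r^e$ is supported by a chain with symbol $x_e$ and the total intensities lie in $\mathcal B$. For the $l$-th receiver $j_l$ of chain $e$, create a submessage of throughput $\mu_er^e_{j_l}$, omitting it if this is zero. Let layer $l$ of pattern $e$ contain the submessages of the first $l$ receivers of that chain. Each receiver decodes its own submessages and those that precede them in their chains.

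Suppose that $j=j_{l'}$ in chain $e$ and that $\mathcal E$ first meets this chain at position $l$. By (2), the term of $e$ on the right of (20) is at least the throughput of the part of $\mathcal E$ in that chain. The remaining terms are nonnegative. So (20) holds, and $\mathcal S\subseteq\mathcal L_\delta$. ∎

## V. Proofs of Theorem 3 and the Corollaries

### A. Proof of Theorem 3

*The channel.* All limits below are taken as a parameter $R\to\infty$ with $N$ fixed. Put $\rho_i=R^{2i}$ and $t_i=R^{2i-1}$. Receiver $j$ has a null output and two click outputs, with scales $\rho_j$ and $\rho_{2N+1-j}$. A click of scale $\rho$ has probability $1/\rho$ under input $1$ and $\mathrm e^{-\rho}/\rho$ under input $0$. We omit the subscript $x=1$.

Write the divergence in (1) as $D(P\|Q)=\sum_yQ(y)g(P(y)/Q(y))$. A click of scale $\rho$ then contributes
$$\frac{\mathrm e^{t-\rho}}\rho\,g\big(1+\mathrm e^{-t}(\mathrm e^\rho-1)\big)$$
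to $D_j-a_j(t)$. This tends to 1 if $t/\rho\to0$. It is at most $1/\rho$ if $t\ge\rho$, because $g(1+z)\le z^2$. The same inequality shows that the contribution of the null output tends to zero. Hence
$$D_j\to2,\qquad a_j(t_{i+1})-a_j(t_i)\to1\quad\text{for }i\in\{j,\,2N+1-j\}.\tag{21}$$
Writing $\mathcal B=[0,\mu]$, we have $L_j^*\to2\mu$.

*The code.* There is one submessage for each nonempty interval $I\subseteq[N]$. It has throughput $L_I=\beta/|I|$ and is part of the private message of receiver $\min I$. Receiver $j$ decodes $\mathcal D_j=\{I:j\in I\}$.

For each $s\in[N]$ we use two patterns, each of intensity $\mu/(2N)$.

* Pattern $(s,+)$ has one layer for each $j=N,N-1,\dots,s$, in this order. The layer for $j$ has depth $t_j$ and contains all intervals $I\supseteq[s,j]$.
* Pattern $(s,-)$ has one layer for each $j=1,2,\dots,s$, in this order. The layer for $j$ has depth $t_{2N+1-j}$ and contains all intervals $I\supseteq[j,s]$.

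In both patterns the sets increase and the depths decrease, as required.

*Decodability.* Fix $j$ and a nonempty $\mathcal E\subseteq\mathcal D_j$. The union of the intervals in $\mathcal E$ has the form $[j-p+1,\,j+q-1]$ with $p,q\ge1$.

Let $s\le j$ belong to this union. The layer for $j$ in pattern $e=(s,+)$ lies in $\mathcal D_j$ and contains a member of $\mathcal E$. Therefore $t_e(\mathcal D_j)\le t_j$ and $t_e(\mathcal D_j\setminus\mathcal E)\ge t_{j+1}$. The same argument applies to $(s,-)$ for $s\ge j$, with the index $2N+1-j$. By (21), the right side of (20) is at least
$$(1-o(1))\,\frac{\mu}{2N}\,(p+q).$$
By convexity of $1/(u+v)$ on each unit square, the left side of (20) is at most
$$\beta\sum_{u=1}^p\sum_{v=1}^q\frac1{u+v-1}\le\beta\int_0^p\!\!\int_0^q\frac{\mathrm dv\,\mathrm du}{u+v}=\beta\Big(p\log\frac{p+q}p+q\log\frac{p+q}q\Big)\le\beta(p+q)\log2.$$
So (20) holds with $\beta=(1-o(1))\mu/(2N\log2)$.

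*Total throughput.* There are $N-l+1$ intervals of length $l$, and
$$\sum_{l=1}^N\frac{N-l+1}l\ge N\sum_{l=2}^N\frac1l\ge N\log\frac{N+1}2.$$
It follows that $L_{\rm sum}/\max_jL_j^*\ge(1-o(1))\frac14\log_2\frac{N+1}2$. Any sufficiently large $R$ proves the theorem. ∎

### B. Proofs of the Corollaries and Remark 2

Taking $l=1$ and $l'=m$ in (2) shows that
$$\max_{L\in\mathcal S}\sum_jL_j\le\max_{\mu\in\mathcal B}\sum_x\mu_x\max_jD_{j,x}.\tag{22}$$
For binary inputs the right side is $\max_jL_j^*$. Corollary 1 now follows from Theorems 2 and 3 and the fact that $L_{\rm sum}\ge\max_jL_j^*$.

For the upper bound in Corollary 2, use Theorem 2 together with $\mathcal L_\delta\subseteq\prod_j[0,L_j^*]\subseteq N\mathcal S$.

For the lower bound, clearly $\kappa(N,K)\ge1$. Duplicating the nonzero symbol in Theorem 3 leaves the right side of (22) unchanged, so $\kappa(N,K)\ge\frac14\log_2(N/2)$.

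Next let $m=\min\{N,\lfloor\log_2K\rfloor\}\ge1$. Label the nonzero symbols with $m$-bit strings so that every string occurs. Receiver $j\le m$ sees the $j$-th bit of a nonzero input, and a uniform bit under input $0$. The other receivers have constant outputs. All nonzero symbols induce the same distribution at the warden.

Here the right side of (22) equals $L_1^*$. If the key selects the pulse positions, however, each pulse delivers one bit to each of the first $m$ receivers. Hence $L_{\rm sum}=mL_1^*$ and $\kappa(N,K)\ge m$. The three lower bounds together prove Corollary 2. ∎

For Remark 2, fix $b>1$. Give receiver $j$ a single click of scale $\rho_{N+1-j}$, with both click probabilities multiplied by $b^j$. As in (21), both $D_j$ and $a_j(t_{N+2-j})-a_j(t_{N+1-j})$ tend to $b^j$. The chain $1,\dots,N$ with depths $t_N,\dots,t_1$ therefore supports $r_j=(1-o(1))(b^j-b^{j-1})$. This gives $\sum_jL_j/L_j^*\to N(1-1/b)$, and $b$ is arbitrary.

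## VI. Conclusion and Future Work

Under Condition 1 and with an unlimited key, the region $\mathcal S$ determines the covert capacity region of any discrete memoryless BC to within a factor $O(\log(N|\mathcal X|))$. We found the exact order of its worst-case loss. For on-off keying, the largest possible gain in total throughput over time-division is of order $\log N$.

Three questions remain open.

1. What is the leading constant in Corollary 1? Theorem 3 shows that the gain can reach about $\frac14\log_2N$.
2. Are the codes of Lemma 5 within a constant factor of optimal for all binary-input BCs?
3. How does Theorem 2 change when the key is limited or absent?

## Appendix A: Proof of Lemma 1

Drop the index $j$, and write $W^{(\gamma)}=(1-\gamma)W_0+\gamma W_x$. Since $g\ge0$ and $g(w)\ge w(\log w-1)$,
$$D_x=\sum_yW_0(y)g\big(\mathrm e^{\imath_x(y)}\big)\ge(t-1)F_x(t).$$
This gives the first bound in (3).

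Differentiating (1) gives
$$a_x'(t)=\mathrm e^tD\big(W_0\|W^{(\mathrm e^{-t})}\big)=\mathrm e^t\sum_yW_0(y)\big[z_y-\log(1+z_y)\big],\qquad z_y=\mathrm e^{-t}\big(\mathrm e^{\imath_x(y)}-1\big).$$
Every term is nonnegative. If $\imath_x(y)>t\ge2$, then $z_y\ge0.86\,\mathrm e^{\imath_x(y)-t}\ge0.86$, and so $z_y-\log(1+z_y)\ge z_y/4$. Such a $y$ contributes at least $W_x(y)/5$. This gives the second bound in (3).

For (4), let $\psi(\gamma)=D(W^{(\gamma)}\|W_0)$. Then $\psi(0)=\psi'(0)=0$, and
$$w(\gamma):=(1-\gamma)\psi''(\gamma)=\sum_y\frac{(W_x(y)-W_0(y))^2}{W_0(y)+\frac\gamma{1-\gamma}W_x(y)}$$
is nonincreasing, with $\int_0^1w=D_x$. Taylor's formula and Chebyshev's integral inequality give
$$\psi(1)-\psi(1-\epsilon)=\int_0^1\min\Big\{1,\frac\epsilon{1-\gamma}\Big\}w(\gamma)\,\mathrm d\gamma\le\epsilon\log(\mathrm e/\epsilon)\,D_x.\qquad∎$$

## Appendix B: Proof of Lemma 2

Let $G=(\theta,X\mathbb 1\{e_X>\theta\})$, and let $Y$ be the output of $\hat W$. The variable $G$ determines $X\mathbb 1\{e_X\ge1\}$. By giving this to the observer of $Y$ and conditioning on it, we may assume that $e_x<1$ for all $x$.

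It suffices to show that $I(X;G)-I(X;Y)$ is concave in the input law $p$, since Jensen's inequality then gives the less noisy relation [19]. Let $p$ have full support and let $\mathbb Ef(X)=0$. Along $p(1+\eta f)$, the second derivative of $I(X;Y)$ at $\eta=0$ is $-\mathbb E\varphi(Y)^2$, where $\varphi(Y)=\mathbb E[f(X)|Y]$. The same formula holds for $G$. We must therefore prove that
$$\mathbb E\varphi(Y)^2\le\mathbb E\big[\mathbb E[f(X)|G]^2\big].\tag{23}$$

Order the symbols by decreasing $e_x$, with $0$ last. For $x\ne0$, let $p_{>x}$ be the probability of the later symbols, and let $\bar f_x$ be the conditional mean of $f$ on them. Put
$$w_x=\frac{p_xp_{>x}}{p_x+p_{>x}}\le p_x,\qquad\partial_xf=\sqrt{w_x}\,\big(f(x)-\bar f_x\big).$$
Reveal the indicators $\mathbb 1\{X=x\}$ in this order. Orthogonality of martingale differences gives, for any function $f'$,
$$\operatorname{Cov}(f,f')=\sum_x\partial_xf\,\partial_xf',\qquad\mathbb E\big[\mathbb E[f(X)|G]^2\big]=\sum_xe_x(\partial_xf)^2.$$

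Take $f'(x)=\mathbb E[\varphi(Y)|X=x]$ and $\sigma(x)=\mathbb E[\varphi(Y)^2|X=x]^{1/2}$. If $x'$ comes after $x$, the triangle inequality gives $h(\hat W_x,\hat W_{x'})\le\sqrt{e_x}/3$. By Cauchy–Schwarz,
$$|f'(x)-f'(x')|\le\tfrac13\sqrt{e_x}\,\big(\sigma(x)+\sigma(x')\big).$$
Averaging over the later symbols $x'$ yields
$$|\partial_xf'|\le\tfrac13\sqrt{e_x}\,\big(2\sqrt{w_x}\,\sigma(x)-\partial_x\sigma\big).$$
Both $\sum_xw_x\sigma(x)^2$ and $\sum_x(\partial_x\sigma)^2=\operatorname{Var}\sigma(X)$ are at most $\mathbb E\varphi(Y)^2$. Hence
$$\mathbb E\varphi(Y)^2=\operatorname{Cov}(f,f')\le\Big(\sum_xe_x(\partial_xf)^2\Big)^{1/2}\big(\mathbb E\varphi(Y)^2\big)^{1/2},$$
which is (23). ∎

## Appendix C: Proof of Lemma 5

Fix $\eta\in(0,1/2)$, and let submessage $I$ take $\lfloor\exp((1-2\eta)L_I\sqrt{n\delta})\rfloor$ values. Let $E$ be the number of patterns. Put $\alpha_e=(1-\eta)E\mu_e\sqrt{\delta/n}$, and replace $t_{e,0}$ by $\log(1/\alpha_e)$, which tends to infinity.

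*Codebook.* Assign each channel use independently to a uniformly chosen pattern. At a channel use assigned to $e$, start with $U_0=1$. Obtain $U_l$ by multiplying $U_{l-1}$ by a Bernoulli variable of mean $\exp(t_{e,l}-t_{e,l-1})$, drawn independently for each value of the submessages in $\mathcal J_{e,l}$. Multiply $U_{m_e}$ by a final Bernoulli variable of mean $\exp(-t_{e,m_e})$. Send $x_e$ if the result is 1, and send $0$ otherwise. The key selects the assignment and the codebook.

*Covertness.* Averaged over the codebook, the inputs are i.i.d. with $\Pr(X=x)=(1-\eta)\mu_x\sqrt{\delta/n}$, where $\mu_x=\sum_{e:x_e=x}\mu_e$. The warden's divergence therefore tends to $(1-\eta)^2\delta\chi(\mu)/2<\delta$.

*Decoding.* Fix $j$ and a nonempty $\mathcal E\subseteq\mathcal D_j$. For a candidate value of the submessages in $\mathcal D_j$, let $U_i$ and $U_i'$ be its variables at time $i$ in the last layers contained in $\mathcal D_j$ and in $\mathcal D_j\setminus\mathcal E$, respectively. With $e_i$ the pattern at time $i$, define
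$$\imath_{\mathcal E}=\sum_{i=1}^n\log\frac{P(Y_{j,i}|U_i,e_i)}{P(Y_{j,i}|U_i',e_i)}.$$
The decoder looks for a unique candidate such that, for every $\mathcal E$,
$$\imath_{\mathcal E}>(1-2\eta)\sqrt{n\delta}\sum_{I\in\mathcal E}L_I+n^{1/4}.$$

Within pattern $e$ we have $I(X;Y_j|U_l)=\alpha_ea_{j,x_e}(t_{e,l})$. So for the true candidate, $\mathbb E\,\imath_{\mathcal E}/\sqrt{n\delta}$ tends to $1-\eta$ times the right side of (20). The summands are independent and uniformly bounded. Each is $O(n^{-1/2})$ outside an event of probability $O(n^{-1/2})$. The variance is thus $O(\sqrt n)$, and Chebyshev's inequality shows that the true candidate passes with probability tending to one.

Consider a candidate that is wrong exactly on $\mathcal E$. It shares the variables $U_i'$ with the true candidate. Its later layers, up to $U_i$, use Bernoulli variables independent of those that produced the transmitted word. Hence $\mathbb E\exp(\imath_{\mathcal E})\le1$. By Markov's inequality and a union bound, the probability that any such candidate passes is at most $\exp(-n^{1/4})$.

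Finally, for each $n$ there are finitely many codebooks. A sufficiently long uniform key approximates their distribution closely enough to preserve both reliability and covertness. ∎
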